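# Global Convergence of Distributed MAXVAR for Generic Covariances and Large Sensor Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed MAXVAR (D-MAXVAR) algorithm of Hovine and Bertrand lets the $K$ nodes of a sensor network compute $Q$ generalized canonical components from compressed signals. It is known to reach a stationary point in fully-connected networks if its local eigenvalue problems stay non-singular and keep an eigengap in the limit. We remove this hypothesis for almost every covariance matrix when the sensor arrays are large, which for equal arrays means at least $12KQ(6K+Q+1)$ channels per node. In that regime, and with exact statistics, the unmodified algorithm converges to the global optimum from almost every initialization. This holds in every connected network with a fixed spanning tree per updating node, and we bound the asymptotic linear rate explicitly. For arbitrary array sizes and any positive definite covariance matrix, we show that a persistent eigengap alone gives linear convergence to a stationary subspace in every topology. Finally, we construct a three-node instance in which the iterates approach a cycle of non-stationary points, so some covariance matrices must be excluded if all admissible initializations are to converge.**

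***Index Terms*—Wireless sensor networks, generalized canonical correlation analysis, MAXVAR, global convergence, block coordinate methods.**

## I. Introduction

The nodes of a wireless sensor network (WSN) often observe different mixtures of the same sources. The MAXVAR form of generalized canonical correlation analysis [2] extracts these shared components through a generalized eigenvalue decomposition. Since gathering all channels at one place is expensive, Hovine and Bertrand [1] proposed the D-MAXVAR algorithm. The nodes take turns solving a small eigenvalue problem, built from their own channels and from compressed signals sent by the others.

The main theorem of [1] states that, in a fully-connected network, the iterates converge to a stationary point. It assumes that every accumulation point of the local matrix pencils is non-singular and has an eigengap. This is a hypothesis on the unknown limiting behavior of the algorithm. The theorem gives no rate, and its extension to other topologies is asserted without proof. Non-optimal limits are shown to be unstable, which does not bound the measure of the set of initializations attracted to them.

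In this paper, we prove that the hypothesis holds automatically for almost every covariance matrix when the arrays are large, under an explicit rank condition on the initialization. In the same regime, and with fixed spanning trees, almost every initialization leads to the global optimum at a linear rate. For arrays of any size, we drop the non-singularity half of the hypothesis, cover all topologies, and obtain a linear rate. A counterexample shows that the eigengap half cannot simply be deleted.

Earlier analyses of this family of algorithms, which includes [3], are also conditional. The distributed adaptive signal fusion framework [4] covers general topologies but requires well-posed local problems, and it notes that the corresponding eigenvalue condition is not guaranteed. In [5], that requirement is avoided by using local solvers with a sufficient decrease property, which an exact eigensolver need not have, and the guarantee is stationarity. Related results on higher-order orthogonal iteration [6] and on exact block minimization over manifolds [7] assume a gap or unique block minimizers. Global optimality is known for different algorithms, such as alternating MAXVAR [8] and Rayleigh–Ritz ascent with fresh random directions [9]. To our knowledge, the result below is the first global optimality guarantee for D-MAXVAR with $K\ge3$ that assumes nothing about its trajectory.

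Several of our tools are borrowed. The linear convergence proof combines an error bound [13] with a gap inequality as in [6]. Saddle avoidance follows the strategy of [10], with the null-set and Fubini arguments of [11]. The rate estimate is a subspace correction argument [16], and the counterexample is modeled on Powell's cycle [12]. The main new step is the exclusion of such cycles. It applies the Harder–Narasimhan filtration of a family of subspaces [15] to several sweeps of the algorithm, and then uses a dimension count of the kind found in [14].

The paper is organized as follows. Section II recalls the algorithm. Section III states the convergence and optimality results, and Section IV gives the counterexample. Section V discusses what remains open. The proofs are in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

There are $K\ge2$ nodes, and node $k$ observes an $M_k$-channel signal $x_k$. We write $M=\sum_kM_k$ and $m=\min_kM_k$. The stacked signal has covariance matrix $R\succ0$, with blocks $R_{kl}$ and block-diagonal part $R_D$. As in the analysis of [1], $R$ is constant and known exactly to the local solvers. For $1\le Q<M$, the MAXVAR problem is

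$$\min_{W\in\mathbb R^{M\times Q}} f(W)=\operatorname{Tr}(W^TR_DW)\quad\text{s.t.}\quad W^TRW=I_Q. \tag{1}$$

Let $\lambda_1\le\dots\le\lambda_M$ be the generalized eigenvalues (GEVLs) of $(R_D,R)$. A feasible $W$ is stationary exactly when its column space $\operatorname{col}W$ is spanned by generalized eigenvectors (GEVCs). It is optimal when these belong to $\lambda_1,\dots,\lambda_Q$.

We denote by $E_k\subset\mathbb R^M$ the coordinate subspace of node $k$ and by $P_k$ its projector. For a set of nodes $\mathcal B$, we put $P_{\mathcal B}=\sum_{k\in\mathcal B}P_k$. The orthogonal projector onto a subspace $U$ is $\Pi_U$, and $V\ominus U=V\cap U^\perp$. A sequence converges *linearly* if its error is $O(\rho^i)$ for some $\rho<1$. "Almost every" refers to Lebesgue measure.

### B. The D-MAXVAR Algorithm

The algorithm starts from a matrix $W^0$ of rank $Q$. At iteration $i\ge1$, the updating node is $q_i\equiv i\pmod K$. Removing it from the current spanning tree splits the other nodes into a partition $\mathcal P^i$ of branches. In a fully-connected network, each branch is a single node.

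The updating node chooses its own filter freely and multiplies the filters of each branch by a common $Q\times Q$ matrix. Define

$$V_{q,\mathcal P}(U)=E_q\oplus\bigoplus_{\mathcal B\in\mathcal P}P_{\mathcal B}U. \tag{2}$$

Then $W^i$ solves (1) under the extra constraint $\operatorname{col}W\subseteq V_{q_i,\mathcal P^i}(\operatorname{col}W^{i-1})$. This covers Algorithms 1 and 3 of [1], and it remains meaningful when the local pencil is singular.

Two rules for selecting a local solution appear in [1]. Rule (N), used in its convergence proof, takes the minimizer nearest to $W^{i-1}$. Rule (E), used in its pseudocode, takes the nearest minimizer whose columns are ordered local GEVCs. Our results hold for both unless stated otherwise.

### C. Whitened Formulation

Let $\mathbb H$ be the space of symmetric matrices with zero diagonal blocks, and set

$$C=R_D^{-1/2}RR_D^{-1/2}-I\in\mathbb H,\qquad U^i=R_D^{1/2}\operatorname{col}W^i,\qquad V^i=V_{q_i,\mathcal P^i}(U^{i-1}).$$

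The eigenvalues of $C$ are $\mu_j=1/\lambda_j-1$, and stationary points correspond to invariant subspaces of $C$. The map $R\mapsto(R_D,C)$ is a diffeomorphism onto an open set. A property of almost every $C\in\mathbb H$ therefore holds for almost every $R$.

Let $\theta_1(V)\ge\theta_2(V)\ge\cdots$ be the Ritz values of $C$ on $V$, that is, the eigenvalues of its compression to $V$ [17]. We call $U$ *dominant* in $V$ if it maximizes $h(U)=\operatorname{Tr}(C\Pi_U)$ over the $Q$-dimensional subspaces of $V$. The *gap* of $V$ is

$$\gamma(V)=\theta_Q(V)-\theta_{Q+1}(V),$$

with $\gamma(V)=\infty$ if $\dim V=Q$. The local GEVLs are $1/(1+\theta_j(V^i))$, so $U^i$ is dominant in $V^i$. Since $U^{i-1}\subseteq V^i$, each $\theta_j(U^i)$ is nondecreasing in $i$. We call its limit $\theta_j^\infty$.

In an orthonormal basis adapted to (2), the compression has the form

$$\begin{bmatrix}0&B\\B^T&A\end{bmatrix}. \tag{3}$$

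If $B$ has full column rank $d$, then (3) is congruent to the same matrix with $A=0$, and so has exactly $d$ positive eigenvalues.

We call $W^0$ *admissible* if $\sum_{k\ne1}R_{1k}W_k^0$ has rank $Q$, where $W_k^0$ is the block of node $k$. Applying the last observation to $E_1+U^0\subseteq V^1$ gives

$$\theta_Q(U^i)\ge\theta_Q(U^1)>0\qquad(i\ge1). \tag{4}$$

Almost every $W^0$ is admissible as soon as $[R_{12},\dots,R_{1K}]$ has rank at least $Q$.

### D. Problem Statement

Theorem III.2 of [1] gives convergence to a stationary point in fully-connected networks under the following hypothesis.

**Assumption II.1** ([1, Assumption III.1]). *At each accumulation point of the local pencils, the pencil is non-singular and its $Q$-th and $(Q+1)$-th smallest GEVLs differ.*

The local pencils are bounded, and GEVLs are continuous at positive definite pencils. The assumption therefore implies

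$$\liminf_{i\to\infty}\gamma(V^i)>0. \tag{5}$$

We ask when the assumption can be removed, whether the limit is optimal, and how fast it is reached.

## III. Convergence and Optimality

### A. Arrays of Arbitrary Size

The first result contains [1, Theorem III.2]. It allows singular local pencils, repeated GEVLs and time-varying trees.

**Theorem III.1.** *Let $R\succ0$, the array sizes and the partitions $\mathcal P^i$ be arbitrary. If (5) holds, then $U^i$ converges linearly to an invariant subspace of $C$.*

*Under rule (N), $W^i$ converges linearly to a stationary point of (1), which is fixed by every update that occurs infinitely often. The same holds under rule (E) if $\theta_1^\infty,\dots,\theta_Q^\infty$ are distinct.*

*Proof.* See Appendix A. □

An update with a single branch always has a gap once (4) holds. This has two consequences.

**Corollary III.2.** *Let $R\succ0$ and let $W^0$ be admissible.*

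*(a) In a star network, if the GEVLs smaller than $1$ are simple, then $W^i$ converges linearly to a stationary point.*

*(b) In any connected network, fix $\varepsilon>0$ and modify the algorithm as follows. Whenever its local gap is below $\varepsilon$, the updating node sums the data it has received and treats all other nodes as one branch. Then the conclusions of Theorem III.1 hold.*

*Proof.* See Appendix A. □

### B. Large Arrays

We now return to the unmodified algorithm and consider the size condition

$$m\ \ge\ 12KQ\left(Q+1+\frac{6M}{m}\right). \tag{6}$$

**Theorem III.3** (Convergence). *Suppose that (6) holds. For almost every $R\succ0$, the following is true for every sequence of partitions and every admissible $W^0$: Assumption II.1 holds, and $W^i$ converges linearly to a stationary point of (1).*

*Proof.* See Appendix B. □

The difficulty is that, as the gap closes, an update can move the filters far while barely changing the objective. The filter of a node may also lose rank in the limit and regain it later. The proof shows that if this continues for about $4M/m$ sweeps, then $C$ satisfies more linear equations than the limiting filters have degrees of freedom.

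**Theorem III.4** (Global Optimality). *Suppose that (6) holds, or that the network is a star and $m>2KQ^2$. Suppose also that each node uses the same partition at each of its turns. Then, for almost every $R\succ0$ and almost every $W^0$, the iterates converge to a global minimizer $W^*$ of (1), and*

$$\limsup_{i\to\infty}\|W^i-W^*\|_F^{2K/i}\le\left(1+\frac{\lambda_{Q+1}-\lambda_Q}{(K-1)\lambda_{Q+1}}\right)^{-1}<1. \tag{7}$$

*Proof.* See Appendix C. □

The left side of (7) is the asymptotic reduction of the squared error per sweep of $K$ updates. Its bound does not depend on the topology.

**Remark III.1.** The sample covariance matrix of at least $M$ observations with a joint density itself has a density. If the algorithm is run on one such batch, the exceptional covariance matrices are avoided with probability one, whatever the structure of the true covariance.

## IV. A Non-Convergent Instance

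Take $K=3$ and $Q=1$. Index six channels modulo $6$, with unit vectors $e_j$, and give channels $k$ and $k+3$ to node $k$. Let $R$ be the circulant matrix

$$R=\operatorname{circ}(48,-6,-1,-27,-1,-6). \tag{8}$$

It is positive definite by diagonal dominance.

**Theorem IV.1.** *In the fully-connected network with covariance (8), there is an admissible $W^0$ with the following properties.*

1. *Every local problem has a unique solution up to sign, and all accumulation points of the local pencils are non-singular.*
2. *The lines $\operatorname{col}W^i$ approach the six-periodic sequence of lines spanned by $2e_{i-2}-3e_{i-1}+2e_i$. None of these is stationary.*
3. *The objective tends to $6/7$, while its minimum is $3/4$.*

*The example extends to all array sizes $M_1,M_2,M_3\ge2$.*

*Proof.* See Appendix D. □

Thus (5) cannot be deleted from Theorem III.1, and "almost every $R$" cannot be replaced by "every $R$" in Theorem III.3.

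## V. Conclusion and Discussion

For large arrays and almost every covariance matrix, D-MAXVAR needs no hypothesis on its trajectory. With fixed trees and a random initialization, it then reaches the global optimum at a linear rate.

Condition (6) is restrictive, and we have not optimized its constants. For three equal arrays and $Q=1$ it asks for $720$ channels per node, so it does not cover the eight-channel simulations of [1]. For such arrays, Theorem III.1 and Corollary III.2 guarantee stationarity under their respective hypotheses. We do not know whether Theorems III.3 and III.4 hold whenever $m>Q$. The bound (7) is asymptotic and does not control the time spent near saddle points.

## Appendix

### A. Proofs of Theorem III.1 and Corollary III.2

Write $\Pi^i=\Pi_{U^i}$, and define the residual and the remaining increase by

$$\Gamma^i=(I-\Pi^i)C\Pi^i,\qquad\epsilon_i=\sum_{j\le Q}\big(\theta_j^\infty-\theta_j(U^i)\big).$$

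Expanding $h(U^{i-1})$ in the Ritz vectors of $V^i$ gives

$$\epsilon_{i-1}-\epsilon_i\ge\gamma(V^i)\big(Q-\operatorname{Tr}(\Pi^{i-1}\Pi^i)\big)=\tfrac12\gamma(V^i)\|\Pi^i-\Pi^{i-1}\|_F^2. \tag{9}$$

If $\dim V^i=Q$, the subspace does not move and the right side is read as zero.

The columns of $\Gamma^i$ are orthogonal to $V^i$, so $P_{q_i}\Gamma^i=0$. Every node occurs among $q_i,\dots,q_{i+K-1}$, and the residual is a Lipschitz function of the projector. By (5) and (9), there are constants $c_1,c_2$ such that, for large $i$,

$$\max_{i\le j<i+K}\|\Gamma^j\|_F^2\le c_1\sum_{l=i+1}^{i+K-1}\|\Pi^l-\Pi^{l-1}\|_F^2\le c_2(\epsilon_i-\epsilon_{i+K}). \tag{10}$$

Hence $\Gamma^i\to0$, and each $\theta_j^\infty$ is an eigenvalue of $C$.

Choose $a>0$ such that no interval $(\theta_j^\infty-2a,\theta_j^\infty)$ contains an eigenvalue. Then $(C-\theta_j^\infty I)(C-(\theta_j^\infty-2a)I)\succeq0$. Evaluate this form at the $j$-th unit Ritz vector $u$ of $U^i$, with Ritz value $t$. For large $i$, we obtain Temple's inequality

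$$\|Cu-tu\|^2\ge(\theta_j^\infty-t)\big(2a-(\theta_j^\infty-t)\big)\ge a(\theta_j^\infty-t).$$

Summing over $j$ gives $a\epsilon_i\le\|\Gamma^i\|_F^2$. By (10), $\epsilon_i\to0$ linearly. By (9), $U^i$ then converges linearly to a subspace $U^*$, which is invariant.

The local minimizers include all $R$-orthonormal bases of $\operatorname{col}W^i$. Projecting $W^{i-1}$ onto this space and normalizing symmetrically gives one within $O(\|\Pi^i-\Pi^{i-1}\|_F)$ of $W^{i-1}$. This proves linear convergence under rule (N). If the limiting Ritz values are distinct, the Ritz vectors are, up to sign, locally Lipschitz functions of the subspace. Rule (E) eventually chooses consistent signs, which gives the same conclusion.

If $(q,\mathcal P)$ occurs infinitely often, any limit of the corresponding $V^i$ contains $V_{q,\mathcal P}(U^*)$ and has $U^*$ as a dominant subspace. The limit is therefore a fixed point of that update. This proves the theorem.

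For the corollary, consider an update with one branch. The quadratic form of $C$ vanishes on $E_{q_i}$, which has codimension at most $Q$ in $V^i$. Thus $\theta_{Q+1}(V^i)\le0$, and (4) gives $\gamma(V^i)\ge\theta_Q(U^1)>0$. This proves (b).

In a star, all leaf updates have one branch. Hence (10) holds whenever $q_i$ is the center, and the argument above shows that $\epsilon_i$ and $\Gamma^i$ tend to zero linearly. The $\theta_j^\infty$ are the eigenvalues of $C$ on an invariant subspace. They are positive, hence simple and distinct. Each Ritz vector is then within $O(\|\Gamma^i\|_F)$ of the corresponding eigenvector, up to sign, which proves (a). □

### B. Proof of Theorem III.3

We use standard facts about semialgebraic sets [18]. Such a set is null if its interior is empty. Semialgebraic maps do not increase dimension, and the dimension of a domain is at most that of the image plus the largest fiber dimension.

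We first collect the generic properties of $C$ that we need. Note that (6) implies $m>2KQ^2$.

**Lemma B.1.** *If $m>2KQ^2$, almost every $C\in\mathbb H$ has the following properties.*

*(G1) Its positive eigenvalues are simple.*

*(G2) Let $Z_1,\dots,Z_K$ be subspaces with sum $Z$, such that $Z_k\cap E_k=0$ and $P_kCZ_k\subseteq P_kZ$ for all $k$. With $n=\dim Z$, $\tau_k=\dim Z_k$ and $t_k=\dim P_kZ$,*

$$\sum_kM_k(\tau_k-t_k)\le n\sum_k(t_k+\tau_k). \tag{11}$$

*(G3) If $U$ is spanned by $r\le Q$ independent eigenvectors with positive eigenvalues, then $\dim P_kU=r$ for all $k$.*

*(G4) If such a $U$ has dimension $Q$ and is dominant in $V=V_{q,\mathcal P}(U)$, then $\gamma(V)>0$.*

*Proof.* Each exceptional set is semialgebraic.

*(G1).* Suppose the exceptional set has interior. Choose an interior point with the largest number of distinct eigenvalues. Its multiple positive eigenvalue cannot split under small perturbations. First-order perturbation theory then shows that every $\Delta\in\mathbb H$ compresses to a scalar on that eigenspace.

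Take orthonormal $x,y$ in the eigenspace and put $z=x+\sqrt{-1}\,y$. Then $z^T\Delta z=0$ for all $\Delta\in\mathbb H$, so $(P_kz)(P_lz)^T=0$ for $k\ne l$. Thus $x$ is supported on one node and $x^TCx=0$, a contradiction.

*(G2).* Fix the dimensions. Choose first the spaces $F_k=P_kZ$, then $Z\subseteq\bigoplus_kF_k$, and then the $Z_k\subseteq Z$. These choices form a set of dimension at most

$$\sum_kt_k(M_k-t_k)+n\Big(\sum_kt_k-n\Big)+\sum_k\tau_k(n-\tau_k). \tag{12}$$

For each choice, $C$ must satisfy

$$\xi^TC(I-P_k)z=0\qquad(\xi\in E_k\ominus F_k,\ z\in Z_k).$$

Since $I-P_k$ is injective on $Z_k$, node $k$ contributes $\tau_k(M_k-t_k)$ independent equations. They involve only the restrictions of $C$ to $(E_k\ominus F_k)\times F_l$ with $l\ne k$. These are separate coordinates of $\mathbb H$ for different $k$.

Outside a null set, $\sum_k\tau_k(M_k-t_k)$ is therefore at most (12). Rearranging, and using $t_k\tau_k\le t_k^2+\tau_k^2$, gives (11).

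*(G3).* The form of $C$ is positive on $U$, so $U\cap E_k=0$. Apply (G2) with all $Z_k=U$. Every $t_k$ is at most $r$, and one strict inequality would give $m\le2Kr^2$.

*(G4).* Suppose this fails on an open set. After shrinking the set, we may assume (G1) and fix $q$, $\mathcal P$ and the indices of the eigenvalues defining $U$. Let $\theta=\theta_Q(U)$, and let $w\in V\ominus U$ be a further Ritz vector with Ritz value $\theta$.

The form of $C$ is positive on $U+\mathbb Rw$, so $I-P_q$ is injective there. We can thus choose $\zeta\perp E_q+U$ with $\zeta^Tw=1$. Choose also a unit vector $\xi\in E_q\ominus P_qU$, and put $\Delta=\xi\zeta^T+\zeta\xi^T\in\mathbb H$.

Since $\Delta U=0$, replacing $C$ by $C\pm\varepsilon\Delta$ leaves $U$, $V$ and $\theta$ unchanged for small $\varepsilon$. By dominance, both forms $\theta I-C\mp\varepsilon\Delta$ are positive semidefinite on $V\ominus U$. Their average has $w$ in its kernel, so both do. As $\xi\in V\ominus U$, this forces $\xi^T\Delta w=0$. But $\xi^T\Delta w=1$. □

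The next lemma is a special case of the Harder–Narasimhan filtration [15], and we include its proof. Given subspaces $Y_1,\dots,Y_L$ of a finite-dimensional space and $s>0$, their *core* $T(s)$ is a subspace of largest dimension among the maximizers of

$$\phi_s(T)=\sum_j\dim(T\cap Y_j)-s\dim T.$$

**Lemma B.2.** *(i) The core lies in $\sum_jY_j$, is zero for $s>L$, and satisfies*

$$\int_0^\infty\dim T(s)\,ds=\sum_j\dim Y_j.$$

*(ii) If a linear map $P$ satisfies $PY_j\subseteq S_j$ for all $j$, and $F(s)$ is the core of the $S_j$, then $PT(s)\subseteq F(s)$.*

*Proof.* Intersecting $T$ with $\sum_jY_j$ preserves the first term of $\phi_s$, and $\phi_s(T)\le(L-s)\dim T$. This gives the first two claims. The function $s\mapsto\max\phi_s$ is a maximum of finitely many affine functions. It decreases from $\sum_j\dim Y_j$ to $0$, with slope $-\dim T(s)$ away from its breakpoints. This gives the integral.

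For (ii), omit $s$ and let $\psi$ be the objective defining $F$. Put $T'=T\cap P^{-1}F$ and $F'=F+PT$. The map $P$ induces an isomorphism $T/T'\to F'/F$ and injections

$$(T\cap Y_j)/(T'\cap Y_j)\longrightarrow(F'\cap S_j)/(F\cap S_j).$$

Hence $\psi(F')-\psi(F)\ge\phi(T)-\phi(T')\ge0$. The maximality of $\dim F$ gives $F'=F$. □

Taking $P=I$ shows that the core is unique. It is constant between consecutive breakpoints.

From now on, $C$ satisfies (G1)–(G4), $W^0$ is admissible, and $L=\lceil4M/m\rceil$. Let $i_n\to\infty$ be multiples of $K$. After passing to a subsequence, the partitions $\mathcal P^{i_n+j}$ and the dimensions of $V^{i_n+j}$ do not depend on $n$, and

$$U^{i_n+j}\to\bar U^j,\qquad V^{i_n+j}\to\bar V^j\qquad(0\le j\le(L+1)K).$$

**Lemma B.3.** *Under (6), at least one of $\bar U^1,\dots,\bar U^{LK}$ is invariant.*

*Proof.* Suppose that none is.

*Step 1: Structure of the limits.* The spaces $\bar U^{j-1}$, $\bar U^j$ and $\bar V^j$ all have leading Ritz values $\theta_1^\infty,\dots,\theta_Q^\infty$. Thus both $\bar U^{j-1}$ and $\bar U^j$ are dominant in $\bar V^j$. Put $\theta=\theta_Q^\infty>0$. Every dominant subspace contains the Ritz vectors with values above $\theta$, so there are orthogonal decompositions

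$$\bar U^j=U_+\oplus Y^j.$$

Here $U_+$ does not depend on $j$ and carries the Ritz values above $\theta$, while $Y^j$ carries the value $\theta$. Write $r=\dim U_+$ and $p=Q-r\ge1$.

The residuals of the Ritz vectors in $U_+$ are orthogonal to every $\bar V^j$, hence to every $E_k$. So $U_+$ is invariant. In the same way,

$$P_k(C-\theta I)Y^j=0\qquad\text{for }k\equiv j\text{ and }k\equiv j+1\pmod K. \tag{13}$$

*Step 2: Cores.* For $1\le k\le K$, let $T_k(s)$ be the core of $Y^k,Y^{k+K},\dots,Y^{k+(L-1)K}$. Set $T_0=T_K$ and $d_k=\dim T_k$. Lemma B.2 gives

$$\int_0^Ld_k\,ds=Lp. \tag{14}$$

Fix a node $l$. Split $1,\dots,LK$ into at most $L+1$ runs of consecutive indices, starting a new run at each update of $l$. By (2), $P_lU^i\subseteq P_lU^{i-1}$ whenever $q_i\ne l$. The spaces $P_lU^{i_n+j}$ of one run therefore span at most $Q$ dimensions, and this bound survives in the limit.

Let $\tilde P_l$ be $P_l$ followed by the quotient map $E_l\to E_l/P_lU_+$. By (G3), $\dim P_lU_+=r$. Hence the spaces $\tilde P_lY^j$ of one run span at most $p$ dimensions. Let $F_l(s)$ be the core of these spans, one for each run, and put $f_l=\dim F_l$.

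Indices that differ by a nonzero multiple of $K$ lie in different runs. Lemma B.2, with the families padded by zero subspaces where needed, gives for all $k$ and $l$

$$\tilde P_lT_k\subseteq F_l,\qquad f_l\le(L+1)p,\qquad\int_0^Lf_l\,ds\le(L+1)p. \tag{15}$$

*Step 3: The cores must differ.* Define

$$\delta_k=\dim(T_{k-1}+T_k)-d_k=d_{k-1}-\dim(T_{k-1}\cap T_k),$$

and put $\delta=\sum_k\delta_k$ and $\sigma=\int_0^L\delta\,ds$. Let $T_\cap=\bigcap_kT_k$. Add the cores one at a time in decreasing order of $k$, and intersect them in increasing order starting from $T_0$. This gives

$$\dim\sum_kT_k\le d_K+\delta,\qquad\dim T_\cap\ge d_K-\delta. \tag{16}$$

By (13), $T_\cap\subseteq\ker(C-\theta I)$, so $\dim T_\cap\le1$ by (G1). If $p\ge2$, it follows that $\int_0^L\dim T_\cap\,ds\le Lp/2$.

The same bound holds for $p=1$. Indeed, suppose that $T_\cap\ne0$ and $d_K=1$. Then $T_K$ is spanned by an eigenvector. Since $\phi_s(T_K)\ge0$, this line equals some $Y^j$, which makes $\bar U^j$ invariant. This is excluded, so $\dim T_\cap\le d_K/2$ for all $s$.

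In both cases, (14) and (16) yield

$$\sigma\ge Lp/2. \tag{17}$$

*Step 4: The dimension count.* For $0<s\le L$, set $Z_k=U_+\oplus(T_{k-1}+T_k)$. By (13), $P_kCZ_k\subseteq P_kZ_k$.

To check that $Z_k\cap E_k=0$, let $x=u+y\in E_k$ with $u\in U_+$ and $y\in T_{k-1}+T_k$. Using $x^TCx=0$, then (13), and then $y\perp U_+$, we find

$$-\theta\|x\|^2=x^T(C-\theta I)x=x^T(C-\theta I)u=u^T(C-\theta I)u\ge0.$$

Thus $x=0$, and (G2) applies. By (15) and (16), its dimensions satisfy

$$\tau_k=r+d_k+\delta_k\le r+2Lp,\qquad t_k\le r+f_k,\qquad n\le r+d_K+\delta.$$

In particular, $t_k+\tau_k\le2Q+(3L-1)p$. With $b=K(2Q+3L-1)$, inequality (11) gives

$$m\delta+\sum_kM_k(d_k-f_k)\le bp\,(r+d_K+\delta).$$

Integrating over $(0,L]$ and using (14) and (15), we get

$$m\sigma-Mp\le bp\,(LQ+\sigma).$$

Divide by $\sigma$, and use (17) and $p\le Q$. This gives $m\le2M/L+3bQ$. Since $4M/m\le L<4M/m+1$,

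$$m\le6bQ<12KQ(Q+1+6M/m),$$

contrary to (6). □

We can now prove the theorem. Let $\bar U^j$ be invariant. By (G3), all its node projections have dimension $Q$, so (2) is continuous there. Hence $\bar V^{j+1}$ is the local space of $\bar U^j$. By (G4), it has a positive gap, and therefore $\bar U^{j+1}=\bar U^j$.

By induction, for every $LK<j\le(L+1)K$, the space $\bar U^{j-1}$ has node projections of dimension $Q$ and $\gamma(\bar V^j)>0$. Every increasing sequence of iterations has a subsequence of the form $i_n+j$ with $j$ in this range. Assumption II.1 follows. Theorem III.1 and (G1) then give linear convergence under both rules. □

### C. Proof of Theorem III.4

Since the partitions are fixed, we write $V_q(U)$ for (2). Let $\mathcal G$ be the Grassmannian of $Q$-dimensional subspaces of $\mathbb R^M$. Call $U\in\mathcal G$ *full* if $\dim P_kU=Q$ for all $k$.

On full subspaces, define $\pi_q(U)=(P_{\mathcal B}U)_{\mathcal B}$, with values in the product $\mathcal X_q$ of the Grassmannians of the branches of $q$. This map is a submersion onto an open set of full measure. Its fiber near $U$ consists of the nearby subspaces of $V_q(U)$.

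Where $U$ is full and $\gamma(V_q(U))>0$, the update $\Phi_q(U)$ is analytic in $(C,U)$ and depends on $U$ only through $\pi_q(U)$. We fix a node $q^*$ for which $\dim V_q(U)$ is largest on full subspaces.

*Linearization.* Call $U$ a *regular fixed point* if it is full, invariant, and dominant with a positive gap in every $V_q(U)$. Choose orthonormal eigenvectors $u_j$ spanning $U$, with eigenvalues $\theta_j$. Parametrize nearby subspaces as $\operatorname{span}(u_j+x_j)$, with $X=(x_1,\dots,x_Q)\in(U^\perp)^Q$. Then

$$h=h(U)-H(X)+O(\|X\|^3),\qquad H(X)=\sum_jx_j^T(\theta_jI-C)x_j.$$

Because of the gap, $H$ is positive definite on $\mathcal T_q=\ker\mathrm d\pi_q=(V_q(U)\ominus U)^Q$. These spaces together span the tangent space.

The update stays in a fiber of $\pi_q$ and makes $h$ stationary on that fiber. Differentiating both statements at $U$, where $\mathrm dh=0$, shows that $A_q=\mathrm d\Phi_q$ satisfies

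$$X-A_qX\in\mathcal T_q,\qquad A_qX\text{ is }H\text{-orthogonal to }\mathcal T_q. \tag{18}$$

These projections are singular, so a sweep is not a local diffeomorphism of $\mathcal G$. The next two lemmas show that, for almost every $C$, it induces a submersion almost everywhere on $\mathcal X_{q^*}$.

**Lemma C.1.** *Some $C\in\mathbb H$ has a regular fixed point at which $\mathrm d\pi_{q^*}A$ is surjective for every product $A$ of at most $K$ of the $A_q$.*

*Proof.* Take any full $U$ and put $\nu=\dim V_{q^*}(U)-Q$. Choose a linear map $\Lambda:\mathbb R^M\to\mathbb R^\nu$ that vanishes on $U$ and is injective on every $V_q(U)\ominus U$. By the choice of $q^*$, a generic map vanishing on $U$ will do.

For $\varepsilon>0$, let $N=\Lambda^T\Lambda+\varepsilon(I-\Pi_U)$. It is positive semidefinite with kernel $U$. Its block-diagonal part $N_D$ is positive definite because $U\cap E_k=0$. Therefore $C=I-N_D^{-1/2}NN_D^{-1/2}$ lies in $\mathbb H$ and has $N_D^{1/2}U$ as a regular fixed point, with all $\theta_j=1$.

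Undo the block-diagonal change of coordinates and identify $\mathbb R^M/U$ with $U^\perp$. If $B_q$ is a basis of $V_q(U)\ominus U$, then by (18) the map $A_q$ acts on each column as

$$I-B_q(B_q^TNB_q)^{-1}B_q^TN.$$

As $\varepsilon\to0$, this converges to a map that is the identity on $\ker\Lambda\ominus U$. That space is a complement of $V_{q^*}(U)\ominus U$ in $U^\perp$. Surjectivity thus holds in the limit, and hence for small $\varepsilon$. □

**Lemma C.2.** *Let $m>KQ$. Consider $J\le K$ consecutive updates, after which it is the turn of $q^*$. For almost every $C$, there is an open set of starting subspaces $U^0$, of full measure, on which all iterates are full, all gaps are positive, and $U^0\mapsto\pi_{q^*}(U^J)$ is a submersion.*

*Proof.* Call a map *Nash* if it is analytic and semialgebraic. Call a set *thin* if it is closed, semialgebraic and of codimension at least two. Removing a thin set from a connected manifold leaves it connected.

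We need an extension fact. Suppose a Nash matrix function $X$ on a connected manifold has maximal rank $Q$. Then its column space extends to a Nash map outside a thin set.

To see this, stratify the zero set of $\wedge^QX$ into finitely many connected Nash submanifolds [18]. Along a stratum of codimension one, divide $\wedge^QX$ by the highest possible power of a local defining function. The quotient is analytic, has rank at most one, and is nonzero outside a proper Nash subset of the stratum. Its range is the Plücker line of the extension. The closure of the remaining points is thin.

Let $O_j\subseteq\mathbb H\times\mathcal G$ be the open semialgebraic set where $U^0,\dots,U^j$ are full and the first $j$ gaps are positive. It is nonempty by Lemma C.1. We show by induction that $O_j$ is dense, and that $U^j$ extends to a Nash map on the complement $\Omega_j$ of a thin set. For $j=0$, take $\Omega_0=O_0$.

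Let $q$ be the $j$-th updating node. Apply the extension fact to the matrices $P_{\mathcal B}\Pi_{U^{j-1}}$. This extends $V^j$ to a set $\Omega'\subseteq\Omega_{j-1}$ with thin complement. We claim that $\{\gamma(V^j)=0\}$ has codimension at least two in $\Omega'$.

For fixed $U^0$, translate $C$ by the span of the matrices

$$\xi\zeta^T+\zeta\xi^T,\qquad\xi\in E_q\ominus P_qU^0,\quad\zeta\perp E_q.$$

Node $q$ has not yet updated, so all earlier local spaces are orthogonal to these vectors $\xi$. The translations therefore preserve $O_{j-1}$ and the earlier iterates. By density and continuity, $V^j$ is constant on the part of each translation class that lies in $\Omega'$.

On such a class, $M_q-Q$ rows of the block $B$ in (3) vary freely, and the rest of (3) is fixed. The number of columns of $B$ is some $d$ with $Q\le d\le(K-1)Q$. The free rows have rank $d$ outside a set of codimension $M_q-Q-d+1\ge2$.

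Where they have rank $d$, their map to $B^TB$ is a submersion into the symmetric matrices, and (3) has $d$ positive eigenvalues. The multiplicity of an eigenvalue $\theta>0$ is the nullity of

$$\theta^2I-\theta A-B^TB.$$

For fixed $\theta$, nullity at least two is a condition of codimension three on $B^TB$, or is impossible if $d=1$. Letting $\theta$ vary leaves codimension at least two. This proves the claim on each class, and hence on $\Omega'$.

Remove this set to obtain $\Omega_j$. The dominant subspace is a Nash function on the connected set $\Omega_j$. It fails to be full only on an analytic subset, which is proper because $O_j\ne\emptyset$. Hence $O_j$ is dense, completing the induction.

Finally, extend $\pi_{q^*}(U^J)$ outside a thin set. Its derivative in $U^0$ fails to be surjective on an analytic subset, which is proper by Lemma C.1 and therefore null. Fubini's theorem completes the proof. □

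*Instability of non-optimal limits.* Fix $C$ satisfying Lemma B.1 and Lemma C.2 for $J=K$ and $J=q^*-1$, and such that almost every $W^0$ is admissible. By Theorem III.3 or Corollary III.2(a), every admissible initialization converges. By (G1), (G3) and (G4), its limit is one of finitely many regular fixed points, and $H$ is nondegenerate there.

Let $A$ be the derivative of a sweep at such a point. By (18), $H(X)-H(AX)$ is the sum of the values of $H$ on the $K$ successive corrections, each of which lies in some $\mathcal T_q$. This sum is nonnegative. It vanishes only if $X$ is $H$-orthogonal to every $\mathcal T_q$, that is, only if $X=0$. Hence

$$H(AX)\le H(X)-c\|X\|^2$$

for some $c>0$. At a non-optimal point, some $X$ has $H(X)<0$. Then $|H(A^nX)|$ grows geometrically, so $A$ has an eigenvalue of modulus above one. This is the classical Ostrowski–Reich argument.

*Avoidance of non-optimal limits.* A sweep starting at $q^*$ induces a map $\Psi$ on $\mathcal X_{q^*}$. By Lemma C.2, it is a submersion on an open set of full measure, so preimages of null sets are null. Near the image of a regular fixed point, $\Psi$ is analytic, and its derivative has the same nonzero eigenvalues as $A$.

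At a non-optimal point, split the tangent space into the spectral subspace for moduli above one and the complementary spectral subspace. Write $v=v_u+v_c$ accordingly. In suitable norms, the derivative expands $v_u$ by at least $\alpha$ and $v_c$ by at most $\beta$, where $\alpha>\beta>1$.

Consider two orbits that stay in a sufficiently small ball around the point. If their difference satisfies $\|v_u\|>\|v_c\|$, this inequality persists and $\|v_u\|$ grows geometrically, which is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension, a null set.

Take the union of these finitely many null sets and the set where $\Psi$ is not a well-defined submersion. Its iterated preimages under $\Psi$ form a null set. By Lemma C.2, so does their preimage under the first $q^*-1$ updates. For almost every $W^0$, the limit is therefore the optimal subspace $U$.

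*The rate.* Put $g=1-\lambda_Q/\lambda_{Q+1}$, which is positive by (4) and (G1). At $U$, the maps (18) act on column $j$ as orthogonal projections for the inner product $\langle x,y\rangle_j=x^T(\mu_jI-C)y$ on $U^\perp$. Since $\mu_M>-1$, its condition number is

$$\frac{\mu_j-\mu_M}{\mu_j-\mu_{Q+1}}\le\frac{1+\mu_Q}{\mu_Q-\mu_{Q+1}}=\frac1g.$$

Let $x^0,\dots,x^K$ be this column during a linearized sweep. Put $v_q=(I-\Pi_U)P_qx^K\in V_q(U)\ominus U$. Then $\sum_qv_q=x^K$ and $\langle v_q,x^q\rangle_j=0$, so

$$\|x^K\|_j^2=\sum_{l=2}^K\Big\langle\sum_{q<l}v_q,\ x^l-x^{l-1}\Big\rangle_j.$$

Each partial sum of the $v_q$ has Euclidean norm at most $\|x^K\|$. The Cauchy–Schwarz inequality and Pythagoras' theorem give

$$\|x^K\|_j^2\le\frac{K-1}{g}\sum_{l=1}^K\|x^l-x^{l-1}\|_j^2=\frac{K-1}{g}\big(\|x^0\|_j^2-\|x^K\|_j^2\big).$$

The squared spectral radius of $A$ is thus at most $(1+g/(K-1))^{-1}$. This bounds the asymptotic rate of the convergent sequence $U^i$. The estimates for rules (N) and (E) in Appendix A transfer the bound to $W^i$, which proves (7). □

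### D. Proof of Theorem IV.1

Define

$$D=R_D/3=\operatorname{circ}(16,0,0,-9,0,0),\qquad N=7D-2R=\operatorname{circ}(16,12,2,-9,2,12).$$

For a normalized filter $w$, the objective is $6/(7-\eta)$ with $\eta=w^TNw/w^TDw$. Each update therefore minimizes $\eta$. Fourier diagonalization gives the GEVLs $5$, $7/5$, $-1$ and $1/5$ for $(N,D)$, so the minimum of $f$ is $3/4$.

The vectors $u^j=2e_{j-2}-3e_{j-1}+2e_j$ satisfy

$$Nu^j=35e_{j+2}. \tag{19}$$

They have $\eta=0$ and are not GEVCs. We construct a trajectory that approaches them.

*Step 1: One update.* Let

$$V(x,y)=\operatorname{span}(e_0+xe_3,\ e_1+ye_4,\ e_2,\ e_5),$$

$$w=\alpha(e_0+xe_3)-3(e_1+ye_4)+\beta(e_2+ze_5).$$

The Ritz condition $(N-\eta D)w\perp V(x,y)$ consists of four equations. They hold at $\alpha=\beta=2$ and $x=y=z=\eta=0$. With $\alpha'=\alpha-2$ and $\beta'=\beta-2$, their linearizations are

$$\begin{aligned}
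16\alpha'+2\beta'-18x-6y+24z-32\eta&=0,\\
12\alpha'+12\beta'+4x+62y+4z+48\eta&=0,\\
2\alpha'+16\beta'+24x-6y-18z-32\eta&=0,\\
12\alpha'-9\beta'+4x-36y+32z+18\eta&=0.
\end{aligned}$$

Combining the rows with weights $(2,-3,2,0)$ and $(-3,2,0,2)$ gives

$$210y+272\eta=0,\qquad70(x+y)+228\eta=0.$$

These determine $\eta$ and $x$. The first and third rows then determine $\alpha'$ and $\beta'$. By the implicit function theorem, $x,\eta,\alpha,\beta$ are analytic functions of $(y,z)$ near zero.

For $y=0$, (19) shows that a multiple of $u^2+zu^1$ solves the equations with $x=\eta=0$. Consequently,

$$x=y\,a(y,z),\qquad\eta=-y\,b(y,z),\qquad a(0,0)=\tfrac{103}{68},\qquad b(0,0)=\tfrac{105}{136},$$

with $a$ and $b$ analytic. Choose $\delta>0$ so that $3/2<a<2$, $0.7<b<0.8$ and $\alpha,\beta>0$ on $[-\delta,0]^2$.

*Step 2: An infinite sequence.* Starting from $(-\varepsilon,0)$, iterate $(y,z)\mapsto(y\,a(y,z),y)$ until the first coordinate enters $[-\delta,-\delta/2]$. Read the resulting sequence backwards. Its length tends to infinity as $\varepsilon\to0$. A diagonal argument gives a sequence $(x_j)_{j\ge-2}$ in $[-\delta,0]$ with $x_{-2}\le-\delta/2$ and

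$$x_{j-2}=x_{j-1}\,a(x_{j-1},x_j)\qquad(j\ge0).$$

All its terms are negative, and successive ratios lie between $1/2$ and $2/3$.

Let $w^j$ and $\eta_j$ be the solution of Step 1 for $(y,z)=(x_{j-1},x_j)$, with channel indices shifted by $j-2$. By construction, $w^j$ is a Ritz vector in the local space generated by $w^{j-1}$ at node $q_j$. Moreover,

$$w^j=u^j+O(|x_j|),\qquad\eta_{j-1}-\eta_j\ge\tfrac14|x_{j-1}|. \tag{20}$$

*Step 3: These Ritz vectors are the minimizers.* By (19), the restriction of $N$ to $V(0,0)$ has $u^1$ and $u^2$ in its kernel. It is positive definite on the complementary space $\operatorname{span}(e_2,e_5)$. Thus the pencil $(N,D)$ on $V(0,0)$ has a double eigenvalue $0$ and two positive eigenvalues.

Up to the shift, the $j$-th local pencil is an $O(|x_j|)$ perturbation of this one. Hence $w^{j-1}$ lies within $O(|x_j|)$ of the span of its two lowest eigenvectors. Its second smallest eigenvalue is therefore at least $\eta_{j-1}-O(x_j^2)$. By (20), this exceeds $\eta_j$ for all $j\ge1$ if $\delta$ is small enough.

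So $\eta_j$ is the smallest local eigenvalue and is simple. Started from a normalized $w^0$, the algorithm produces multiples of $w^1,w^2,\dots$, and the objective tends to $6/7$. All node blocks of $u^j$ are nonzero, so the limiting local pencils are non-singular. By (19), the vector $\sum_{k\ne1}R_{1k}u^0_k$ equals $R_{11}u_1^0/6\ne0$. Hence $w^0$ is admissible for small $\delta$.

For larger arrays, add channels that are uncorrelated with all others, and start with zero weights on them. This only adds GEVLs equal to $1$ to the local and global problems, so the trajectory and the minimum are unchanged. □
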